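\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact Bias--Variance Bounds for UAV-assisted Federated Edge Learning with Non-uniform Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated edge learning (FEEL) with unmanned aerial vehicles (UAVs), a device contributes a gradient only when it senses its target. Unequal sensing probabilities therefore make the aggregated gradient both noisy and biased. Tang \emph{et al.} bounded the resulting optimality gap for smooth, strongly convex losses. In this paper, we replace their bound by the best possible one in terms of the bias $B$ and the variance $V$. We first compute these two quantities from the sensing probabilities. We then determine the exact worst-case gap of the last iterate of biased stochastic gradient descent on $L$-smooth, $\mu$-strongly convex functions. The result covers every horizon and every learning-rate schedule bounded by $1/L$, provided that the bound on the initial gap is at least $B^2/(2\mu)$. For a fixed rate $\eta$ and condition number $\kappa$, the error floor equals
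$\frac{B^2}{2\mu}+\frac{\eta V}{4}\big[\ln\kappa+\ln\min\{\kappa,1+\frac{B^2}{\mu\eta V}\}\big]$
up to an additive $2\eta V$. Thus a large bias doubles the logarithmic cost of the noise. Finally, for every fixed choice of sensing probabilities, batch sizes and heterogeneity levels, the bound is within a factor $7.1$ of the worst case of that FEEL system.
\end{abstract}

\begin{IEEEkeywords}
Federated edge learning, probabilistic sensing, biased stochastic gradient descent, last-iterate convergence, exact worst-case analysis.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivations}
Federated edge learning (FEEL) trains a shared model from gradients computed on edge devices. When the devices are unmanned aerial vehicles (UAVs) that acquire their samples by wireless sensing, the position of a UAV determines how often it has data to contribute. Tang \emph{et al.} \cite{Tang} modeled this by independent sensing successes, with the server averaging the gradients that arrive. Their main theorem bounds the expected optimality gap after $N$ rounds. That bound is the accuracy constraint in their design of UAV positions, batch sizes and bandwidths, so any slack in it is paid for in resources.

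Three issues limit this guarantee. \emph{Firstly, its error floor does not vanish with the learning rate}, even when equal sensing probabilities make the aggregate unbiased. \emph{Secondly, the noise is multiplied by the condition number} $\kappa$, as it is in the standard analysis of biased stochastic gradient descent (SGD) \cite{AS}. \emph{Thirdly, the joint effect of bias and noise is not identified.} The recent exact analyses of SGD \cite{GS,CR} assume unbiased gradients, and so do not cover unequal sensing probabilities. We therefore ask for \emph{the smallest optimality gap that can be guaranteed when bias and noise act together}.

\subsection{Contributions}
We keep the algorithm of \cite{Tang}, and require smoothness and strong convexity of the global loss only. Our results are the following.

\begin{itemize}
\item \textbf{Exact worst case under bias and noise:} Theorem~\ref{thm:main} bounds the gap by the value of an explicit convex program, for all learning rates up to $1/L$. The bound never exceeds that of \cite[Theorem 1]{Tang}, which needs a fixed rate below $1/(4L)$. A biased SGD process attains it whenever the bound on the initial gap is at least the bias floor $B^2/(2\mu)$. We know of no earlier exact result of this kind with both bias and noise.
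\item \textbf{The error floor:} Corollary~\ref{cor:floor} determines the floor at a fixed rate $\eta$ up to $2\eta V$. The usual noise term $\kappa\eta V/2$ is replaced by a term that grows from $\frac14\eta V\ln\kappa$ to $\frac12\eta V\ln\kappa$ as the bias increases.
\item \textbf{Tightness for a given UAV system:} Theorem~\ref{thm:feel} realizes the lower bounds by FEEL systems with prescribed sensing probabilities. Proposition~\ref{prop:local} shows that the doubling disappears if the local losses are themselves smooth and strongly convex and their heterogeneity is bounded everywhere.
\end{itemize}

Section~\ref{sec:related} reviews earlier results, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:sensing} derives the bias and the variance. Section~\ref{sec:conv} states the convergence results, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

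\section{Related Works}\label{sec:related}
It is well known that averaging over unequally available clients optimizes a reweighted loss \cite{Outage,Rodio,WangJi}. For example, Wang \emph{et al.} \cite{Outage} analyzed the same aggregation rule under transmission outages. The works \cite{WangJi,Ying} change the algorithm to remove the bias. In UAV systems, both \cite{Tang} and the recent study \cite{LiuUAV} instead impose equal sensing probabilities. For SGD with bias $B$ and variance $V$, Ajalloeian and Stich \cite{AS} obtained the floor $B^2/(2\mu)+\kappa\eta V/2$ under the Polyak--\L{}ojasiewicz condition. Morishita \cite{Mor} gave a bound of the same form for selection bias in federated learning. Hu \emph{et al.} \cite{Hu} derived upper bounds for biased SGD from semidefinite programs.

For unbiased gradients, last-iterate bounds with logarithmic factors appear in \cite{SZ,LZ}. The exact worst case of noiseless gradient descent was studied by Drori and Teboulle \cite{DT} and by Taylor \emph{et al.} \cite{THG}, and their conjectures were proved by Kim \cite{Kim}. The closest work is that of Grimmer and Shen \cite{GS}, who found the exact worst case of unbiased SGD on smooth convex functions for steps up to $3/(2L)$. Condat and Richt\'arik \cite{CR} treated proximal SGD. For $B=0$, our formula is the strongly convex counterpart of the result in \cite{GS}.

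\emph{The contribution here is the case $B>0$}, in which the worst case is no longer a sum of separate terms for the initial gap and for each round. Several tools are borrowed. Moreau envelopes were used as potentials in \cite{DD}, and with a time-varying parameter in \cite{Ou}. Huber functions are the extremal examples of \cite{DT,THG}, and the lower bound of \cite{GS}, like ours, uses $N+1$ dimensions for $N$ steps. What we add is a trade between the envelope parameter and the bias, together with a bias that shows the optimal trade to be exact.

\section{System Model}\label{sec:model}

\subsection{Learning Model}
There are $K\ge2$ UAVs. UAV $k$ has a differentiable loss $F_k(w)=\E f_k(w;\varepsilon)$, where the seed $\varepsilon$ stands for a batch of $\delta_k$ samples. The goal is to minimize $F=\frac1K\sum_kF_k$.

In each attempt, UAV $k$ senses its target with probability $q_k\in(0,1]$, independently of the other UAVs and of the past. As in the analysis of \cite{Tang}, we condition on at least one success. Equivalently, attempts without a success are not counted as rounds. Let $S_n\neq\emptyset$ be the set of successful UAVs in round $n$. Each $k\in S_n$ uploads a stochastic gradient $g_k^{(n)}$ computed at $w^{(n-1)}$, and the server sets
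\begin{equation}\label{eq:feel}
w^{(n)}=w^{(n-1)}-\frac{\eta_n}{|S_n|}\sum_{k\in S_n}g_k^{(n)},\qquad n=1,\dots,N.
\end{equation}
The learning rates are deterministic. We write $\mc F_n$ for the history up to the end of round $n$.

\subsection{Assumptions}
\begin{assumption}[Smoothness]\label{a1}
The gradient of $F$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Strong convexity]\label{a2}
$F$ is $\mu$-strongly convex, where $0<\mu<L$.
\end{assumption}
\begin{assumption}[Local gradient noise]\label{a3}
Given $\mc F_{n-1}$ and $S_n$, the errors $g_k^{(n)}-\nabla F_k(w^{(n-1)})$, $k\in S_n$, are uncorrelated and have mean zero. Their second moments are at most $\sigma_k^2/\delta_k$.
\end{assumption}
\begin{assumption}[Data heterogeneity]\label{a4}
$\E\|\nabla F_k(w^{(n)})-\nabla F(w^{(n)})\|^2\le\Lambda_k^2$ for all $k$ and all $n<N$.
\end{assumption}

In \cite{Tang}, the first two assumptions are imposed on every $F_k$, which is stronger. The uncorrelatedness in Assumption~\ref{a3} is also used in the proof there. We write $w_*$ for the minimizer of $F$ and $F_*=F(w_*)$. Throughout,
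\[
\E F(w^{(0)})-F_*\le\Delta,\qquad \kappa=L/\mu,\qquad \omega=1-1/\kappa .
\]

\section{Sensing Analysis}\label{sec:sensing}
We first reduce the effect of sensing to two numbers. Let $S$ have the law of $S_n$, and put
\[
a_k=\frac{\mathbf 1\{k\in S\}}{|S|},\qquad \alpha_k=\E a_k,\qquad \beta_k=\E a_k^2,\qquad \bar\beta=\sum_k\beta_k=\E\frac1{|S|}.
\]
The weights $\alpha_k$ and $\beta_k$ are those of \cite{Tang}. Define
\begin{equation}\label{eq:BV}
B=\min_{c\in\R}\sum_k\Lambda_k|\alpha_k-c|,\qquad V=V_\sigma+V_\Lambda,\qquad V_\sigma=\sum_k\beta_k\frac{\sigma_k^2}{\delta_k},
\end{equation}
where
\begin{equation}\label{eq:VL}
V_\Lambda=\max\Big\{\E\Big\|\sum_k(a_k-\alpha_k)d_k\Big\|^2:\ d_k\in\R^K,\ \sum_kd_k=0,\ \|d_k\|\le\Lambda_k\Big\}.
\end{equation}

\begin{lemma}\label{lem:reduce}
Under Assumptions~\ref{a3} and \ref{a4}, update \eqref{eq:feel} has the form
\begin{equation}\label{eq:sgd}
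w^{(n)}=w^{(n-1)}-\eta_n\big(\nabla F(w^{(n-1)})+b^{(n)}+\xi^{(n)}\big),
\end{equation}
where
\begin{equation}\label{eq:err}
b^{(n)}\text{ is $\mc F_{n-1}$-measurable},\quad \E\|b^{(n)}\|^2\le B^2,\quad \E[\xi^{(n)}\mid\mc F_{n-1}]=0,\quad \E\|\xi^{(n)}\|^2\le V.
\end{equation}
\end{lemma}
\begin{proof}
Evaluate all gradients at $w^{(n-1)}$, and let $d_k=\nabla F_k-\nabla F$, so that $\sum_kd_k=0$. Take
\[
b^{(n)}=\sum_k\alpha_kd_k=\sum_k(\alpha_k-c)d_k,\qquad
\xi^{(n)}=\sum_k(a_k-\alpha_k)d_k+\sum_{k\in S_n}a_k\big(g_k^{(n)}-\nabla F_k\big).
\]
Minkowski's inequality bounds $b^{(n)}$. Both sums in $\xi^{(n)}$ are conditionally centered. By Assumption~\ref{a3}, they are uncorrelated, and the second has second moment at most $V_\sigma$. The first has second moment $\sum_{k,l}\mathrm{Cov}(a_k,a_l)\E\ip{d_k}{d_l}$. This is at most $V_\Lambda$, because $(\E\ip{d_k}{d_l})_{k,l}$ is the Gram matrix of a feasible point of \eqref{eq:VL}.
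\end{proof}

\begin{lemma}\label{lem:explicit}
With $q_{\min}=\min_kq_k$,
\[
B^2\le\sum_k\Big(\alpha_k-\frac1K\Big)^2\sum_k\Lambda_k^2,\qquad V_\Lambda\le4(1-q_{\min})\sum_k\beta_k\Lambda_k^2 .
\]
If all $q_k$ are equal, then $B=0$ and $V_\Lambda\le\frac{\bar\beta-1/K}{K-1}\sum_k\Lambda_k^2$.
\end{lemma}
\begin{proof}
For $B$, take $c=1/K$ and apply the Cauchy--Schwarz inequality. For $V_\Lambda$, let $T$ be the unconditioned set of successes. Let $Z(T)$ be the average of the $d_k$ over $T$, with $Z(\emptyset)=0$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance of a function of independent variables by the sum of its expected variances in each variable. Applied to each coordinate of $Z$, it gives
\[
\E\|Z(T)-\E Z(T)\|^2\le\E\sum_{k\in T}(1-q_k)\|Z(T)-Z(T\setminus\{k\})\|^2 .
\]
For $|T|\ge2$, the difference on the right is $(d_k-Z(T))/(|T|-1)$. Its squared norms therefore sum to at most $4|T|^{-2}\sum_{k\in T}\|d_k\|^2$, and this also holds for $|T|=1$. The variance conditional on $T\ne\emptyset$ is at most the variance divided by $\Pr(T\ne\emptyset)$, which proves the second bound.

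For equal $q_k$, the $a_k$ are exchangeable and sum to one. Hence $\alpha_k=1/K$, and their covariance matrix is $\frac{\bar\beta-1/K}{K-1}(I-\mathbf 1\mathbf 1^{\mathrm T}/K)$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Theoretical Results}
Fix $\eta_1,\dots,\eta_N\in(0,1/L]$, and define
\[
\rho_n=1-\mu\eta_n,\qquad P_n=\prod_{l=n+1}^N\rho_l,\qquad \pi_n=P_n-P_{n-1}=\mu\eta_nP_n .
\]
Thus $0<P_0<\dots<P_N=1$. Let $\mc U$ be the set of sequences $u_0<\dots<u_N=1$ with $u_n\ge P_n$ for all $n$. Define
\begin{equation}\label{eq:J}
J(u)=\frac{P_0^2\Delta}{u_0}+\frac1{2\mu}\sum_{n=1}^N\pi_n^2\left(\frac{B^2}{u_n-u_{n-1}}+\frac{V}{u_n-\omega P_n^2}\right),\qquad
\Phi(\Delta,B,V)=\inf_{u\in\mc U}J(u).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\Delta,B,V\ge0$ and $\eta_1,\dots,\eta_N\in(0,1/L]$.
\begin{enumerate}
\item Under Assumptions~\ref{a1} and \ref{a2}, every process satisfying \eqref{eq:sgd} and \eqref{eq:err} obeys
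\begin{equation}\label{eq:main}
\E F(w^{(N)})-F_*\le\Phi(\Delta,B,V).
\end{equation}
In particular, \eqref{eq:main} holds for the FEEL system under Assumptions~\ref{a1}--\ref{a4}, with $B$ and $V$ from \eqref{eq:BV}.
\item If $\Delta\ge B^2/(2\mu)$, then some such process in $\R^{N+1}$ attains equality in \eqref{eq:main}. It has a deterministic starting point, and $\|b^{(n)}\|=B$ and $\|\xi^{(n)}\|^2=V$ hold surely.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The program \eqref{eq:J} is convex. In the range of part 2), its solution is generated from the single number $u_0$ by the recursion \eqref{eq:kkt} below. For $B=0$, the infimum is approached as all $u_n$ tend to one, so
\begin{equation}\label{eq:unbiased}
\Phi(\Delta,0,V)=P_0^2\Delta+\frac V{2\mu}\sum_{n=1}^N\frac{\pi_n^2}{1-\omega P_n^2}.
\end{equation}

\begin{remark}
\textbf{The new bound never exceeds the earlier ones.}
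\emph{For a fixed rate $\eta$ and $\rho=1-\mu\eta$, take $u_n=P_n$ and use $1-\omega P_n\ge1/\kappa$. This gives
\begin{equation}\label{eq:crude}
\Phi(\Delta,B,V)\le\rho^N\Delta+\frac{\eta B^2+L\eta^2V}{2}\sum_{j<N}\rho^j ,
\end{equation}
whose limit is the floor of \cite{AS}. For $\eta<1/(4L)$, the bound of \cite[Theorem 1]{Tang} is $A^N\Delta+G\sum_{j<N}A^j$. There, $A=1-\mu\eta(1-4L\eta)>\rho$ and
\[
G\ge\eta\sum_k\alpha_k^2\sum_k\Big(\frac{\sigma_k^2}{\delta_k}+\Lambda_k^2\Big)+L\eta^2\sum_k\beta_k\Big(\frac{\sigma_k^2}{\delta_k}+2\Lambda_k^2\Big).
\]
By Lemma~\ref{lem:explicit}, that bound is at least the right side of \eqref{eq:crude}. Moreover, its floor is at least $\frac1{\mu K}\sum_k(\sigma_k^2/\delta_k+\Lambda_k^2)$ however small $\eta$ is, even when $B=0$.}
\end{remark}

Inequality \eqref{eq:crude} loses a factor of order $\kappa/\ln\kappa$ in the noise term. The next result gives the true size of that term.

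\begin{corollary}\label{cor:floor}
Let $\eta_n=\eta\le1/L$ and $\rho=1-\mu\eta$. Put
\begin{equation}\label{eq:floor}
\Psi=\frac{B^2}{2\mu}+\frac{\eta V}4\Big[\ln\kappa+\ln\min\{\kappa,1+\Gamma\}\Big],\qquad\Gamma=\frac{B^2}{\mu\eta V},
\end{equation}
where the second term is zero if $V=0$. Then
\[
\Phi(\Delta,B,V)\le\rho^N\Delta+\Psi+2\eta V .
\]
If $\Delta\ge B^2/(2\mu)$ and $\rho^N\le1/2$, then also $\Phi(\Delta,B,V)\ge\Psi-2\eta V$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:floor}.
\end{proof}

\begin{remark}
\textbf{1) Bias amplifies the noise.}
\emph{Up to $O(\eta V)$, the noise costs $\frac14\eta V\ln\kappa$ for $\Gamma\le1$. It costs $\frac14\eta V\ln(\kappa\Gamma)$ for $1\le\Gamma\le\kappa$, and $\frac12\eta V\ln\kappa$ for $\Gamma\ge\kappa$. The worst bias opposes the gradient, and so slows the correction of earlier noise.}
\textbf{2) Sensing probabilities need not be equal.}
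\emph{A target gap $\epsilon$ is reachable as soon as $\epsilon'=\epsilon-B^2/(2\mu)>0$. It suffices to take $\eta=\min\{1/L,\ \epsilon'/(V(4+\ln\kappa))\}$ and $N\ge(\mu\eta)^{-1}\ln(2\Delta/\epsilon')$.}
\end{remark}

\subsection{Tightness for a Given UAV System}
Theorem~\ref{thm:main} is exact for the class \eqref{eq:sgd}--\eqref{eq:err}. A given UAV system produces only some of the errors in that class. Fix $\mu$, $L$, $\Delta$, the learning rates and all $q_k,\sigma_k,\delta_k,\Lambda_k$. Let $W$ be the supremum of $\E F(w^{(N)})-F_*$ for \eqref{eq:feel}, over all dimensions and all instances satisfying Assumptions~\ref{a1}--\ref{a4}.

\begin{theorem}\label{thm:feel}
Let $\Delta>0$ and $\Delta\ge B^2/(2\mu)$.
\begin{enumerate}
\item If $\sigma_k^2/\delta_k$ does not depend on $k$, then for arbitrary $q_k$ and $\Lambda_k$,
\[
\Phi(\Delta,B,V_\sigma)\le W\le\Phi(\Delta,B,V_\sigma+V_\Lambda).
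\]
\item If, in addition, $q_k$ and $\Lambda_k$ do not depend on $k$, then $W=\Phi(\Delta,0,V)$.
\item For arbitrary parameters, $W\le\Phi(\Delta,B,V)\le(1+\sqrt e)^2W\le7.1\,W$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:feel}.
\end{proof}

\begin{remark}
\textbf{No smaller function of $(\Delta,B,V)$ is valid for all UAV systems.}
\emph{Let $\Delta$ be as in Theorem~\ref{thm:feel} and $V>0$. By \eqref{eq:J}, part 1) gives $W\ge(V_\sigma/V)\Phi(\Delta,B,V)$. Take $K=2$, $q_1=1$ and $\Lambda_1=\Lambda_2=B/(1-q_2)$. This system has bias $B$, and $V_\Lambda=B^2q_2/(1-q_2)$ tends to zero with $q_2$. Choosing $V_\sigma=V-V_\Lambda$ proves the claim.}
\end{remark}

The local losses constructed for Theorem~\ref{thm:feel} need not be convex. The last result concerns a subclass of the instances allowed in \cite{Tang}.

\begin{proposition}\label{prop:local}
Let $\eta_n=\eta\le1/L$, and let Assumption~\ref{a3} hold. Suppose that every $F_k$ is $L$-smooth and $\mu$-strongly convex, and that $\|\nabla F_k-\nabla F\|\le\Lambda_k$ everywhere. Then
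\[
\E F(w^{(N)})-F_*\le\rho^N\Big(3\Delta+\frac{2B^2}\mu\Big)+\frac{B^2}{2\mu}+\frac{\eta V}4\ln\kappa+\frac52\eta V .
\]
Under the conditions of part 1) of Theorem~\ref{thm:feel}, and for $\rho^N\le1/2$, the worst case over this subclass is at least $\frac{B^2}{2\mu}+\frac{\eta V_\sigma}4\ln\kappa-2\eta V_\sigma$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

In particular, the terms $B^2/(2\mu)$ and $\frac14\eta V_\sigma\ln\kappa$ cannot be avoided even with the stronger assumptions of \cite{Tang}.

\section{Conclusion}\label{sec:conclusion}
We determined the exact worst case of SGD with bias and noise on smooth, strongly convex functions. This gives the best convergence bound for UAV-assisted FEEL that depends on the sensing system through $B$ and $V$. Its noise term is logarithmic in the condition number, and bias can double it.

Three questions are not settled here. For $\Delta<B^2/(2\mu)$, we proved only the upper bound. For a fixed non-uniform system, we located the worst case within the intervals of Theorem~\ref{thm:feel}, but not exactly. For smooth, strongly convex local losses, we did not decide whether $V_\Lambda$ needs a logarithm, or whether the doubling occurs when heterogeneity is bounded only along the iterates.

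\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Let $\mc Q$ be the set of pairs $(v,c)$ such that $v+\frac\mu2\|x-c\|^2\le F(x)$ for all $x$. For $m>0$, define
\begin{equation}\label{eq:U}
U_m(x)=\sup_{(v,c)\in\mc Q}\Big\{v+\frac\mu{2m}\|x-c\|^2\Big\}.
\end{equation}
For $m>1$, this is a Moreau envelope of $F$. The form \eqref{eq:U} also allows $m<1$, which is needed for the bias. We state three lemmas, deduce the theorem, and then prove the lemmas.

\subsection{Convergence Analysis}
\begin{lemma}\label{lem:U}
Under Assumptions~\ref{a1} and \ref{a2}, the following hold.
\begin{enumerate}
\item $U_1=F$, and $0\le U_m-F_*\le(F-F_*)/m$ for $m\ge1$.
\item For $m\ge1$, the gradient of $U_m$ is $\frac{\mu}{m-\omega}$-Lipschitz.
\item For $0<m'<m$, we have $U_m(x+y)\le U_{m'}(x)+\frac{\mu\|y\|^2}{2(m-m')}$.
\item For $0<\eta\le1/L$, $\rho=1-\mu\eta$ and $m\ge1/\rho$, we have $U_{\rho^2m}(x-\eta\nabla F(x))\le U_m(x)$.
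\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:kkt}
Let $\Delta\ge B^2/(2\mu)$. There is a sequence $u_0\le\dots\le u_N=1$ with $u_n\ge P_n$ for which the numbers
\[
M_0=\frac{P_0^2\Delta}{u_0^2},\qquad M_n=\frac{V\pi_n^2}{2\mu(u_n-\omega P_n^2)^2}\quad(1\le n\le N)
\]
satisfy
\begin{align}
(u_n-u_{n-1})^2\sum_{j<n}M_j&=\frac{B^2\pi_n^2}{2\mu}\qquad(1\le n\le N),\label{eq:kkt}\\
\Phi(\Delta,B,V)&=M_0+\sum_{n=1}^NM_n(1-\omega P_n^2).\label{eq:value}
\end{align}
\end{lemma}

For the lower bounds, write $w=(x_0,x_1,\dots,x_N)$, where $x_0$ is a scalar and the other blocks are vectors. Let $[s]_n$ denote the vector with $s$ in block $n$ and zeros elsewhere. Call a finite set $\mc Z$ \emph{radial} if $\ip s{s'}\le\|s\|^2$ for all $s,s'\in\mc Z$. The multipliers $\zeta_n$ below will account for random sensing in Appendix~\ref{app:feel}.

\begin{lemma}\label{lem:hard}
Let $\Delta\ge B^2/(2\mu)$. Let $(s_n,\zeta_n)$, $1\le n\le N$, be independent pairs, where $s_n$ takes values in a radial set $\mc Z$ and $\zeta_n$ is a bounded scalar. Suppose that $\E\|s_n\|^2=\E\zeta_n=1$. Then there exist a function $F$ satisfying Assumptions~\ref{a1} and \ref{a2}, a point $w^{(0)}$ with gap $\Delta$, and vectors $b^{(n)}$ with the following properties. Each $b^{(n)}$ is a function of $\sqrt Vs_1,\dots,\sqrt Vs_{n-1}$ with $\E\|b^{(n)}\|^2=B^2$, and the process
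\begin{equation}\label{eq:hard}
w^{(n)}=w^{(n-1)}-\eta_n\big(\nabla F(w^{(n-1)})+\zeta_nb^{(n)}-\sqrt V[s_n]_n\big)
\end{equation}
satisfies $\E F(w^{(N)})-F_*\ge\Phi(\Delta,B,V)$. If every $\|s_n\|$ is constant, then $\|b^{(n)}\|=B$ surely.
\end{lemma}

To prove part 1) of the theorem, fix $u\in\mc U$ and put $m_n=u_n/P_n^2$. Then $m_N=1$, and
\[
m_{n-1}\ge\frac1{P_{n-1}}\ge\frac1{\rho_n},\qquad m_n-\rho_n^2m_{n-1}=\frac{u_n-u_{n-1}}{P_n^2}>0 .
\]
All iterates are square integrable, by Assumptions~\ref{a1} and \ref{a2} and by \eqref{eq:err}. Write $y=w^{(n-1)}-\eta_n\nabla F(w^{(n-1)})$. Parts 2), 3) and 4) of Lemma~\ref{lem:U}, in this order, give
\begin{align*}
\E U_{m_n}(w^{(n)})
&\le\E U_{m_n}(y-\eta_nb^{(n)})+\frac{\mu\eta_n^2V}{2(m_n-\omega)}\\
&\le\E U_{\rho_n^2m_{n-1}}(y)+\frac{\mu\eta_n^2B^2}{2(m_n-\rho_n^2m_{n-1})}+\frac{\mu\eta_n^2V}{2(m_n-\omega)}\\
&\le\E U_{m_{n-1}}(w^{(n-1)})+\frac{\pi_n^2}{2\mu}\left(\frac{B^2}{u_n-u_{n-1}}+\frac V{u_n-\omega P_n^2}\right).
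\end{align*}
In the first line, the term linear in $\xi^{(n)}$ has zero conditional mean. Summing over $n$ and applying part 1) of Lemma~\ref{lem:U} at both ends yields $\E F(w^{(N)})-F_*\le J(u)$. This proves \eqref{eq:main}.

For part 2), apply Lemma~\ref{lem:hard} with independent uniform signs $s_n\in\{-1,1\}$ and $\zeta_n=1$. The resulting process satisfies \eqref{eq:err}, so its gap equals $\Phi(\Delta,B,V)$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:U}}
By strong convexity, at every point some member of $\mc Q$ touches $F$. Hence $U_1=F$. Also, $(F_*,w_*)\in\mc Q$ gives $U_m\ge F_*$. Every $(v,c)\in\mc Q$ has $v\le F_*$, so for $m\ge1$,
\[
v+\frac\mu{2m}\|x-c\|^2\le\Big(1-\frac1m\Big)F_*+\frac1mF(x).
\]
This proves part 1). Part 3) follows from
\[
\frac{\|x-c+y\|^2}m\le\frac{\|x-c\|^2}{m'}+\frac{\|y\|^2}{m-m'}.
\]

For the other two parts, we use the following duality. The conjugate of a convex $\ell$-smooth function is $1/\ell$-strongly convex, and the conjugate of a proper closed $1/\ell$-strongly convex function is $\ell$-smooth \cite[Theorem 5.26]{Beck}. Fix $x$, and let $h(y)=F(x+y)-\frac\mu2\|y\|^2$. This function is convex and $(L-\mu)$-smooth. Its conjugate $h^*$ is therefore $\frac1{L-\mu}$-strongly convex, and it is minimized at $g=\nabla h(0)=\nabla F(x)$. For $c=x-r/\mu$, the largest admissible $v$ is $-h^*(r)-\|r\|^2/(2\mu)$. Thus
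\begin{equation}\label{eq:dual}
U_m(x+y)=\sup_r\left\{\frac{\|r+\mu y\|^2}{2\mu m}-\frac{\|r\|^2}{2\mu}-h^*(r)\right\}.
\end{equation}

For $m\ge1$, the right side equals $\frac\mu{2m}\|y\|^2+\varphi^*(y/m)$, where $\varphi=h^*+\frac{m-1}{2\mu m}\|\cdot\|^2$. The function $\varphi$ is strongly convex with modulus
\[
\frac1{L-\mu}+\frac{m-1}{\mu m}=\frac{m-\omega}{\mu m\omega}.
\]
So $U_m$ is smooth with constant $\frac\mu m+\frac{\mu\omega}{m(m-\omega)}=\frac\mu{m-\omega}$, which is part 2).

For part 4), fix $r$ with $h^*(r)<\infty$, and put
\[
d=g-r,\qquad \gamma=\frac{1-\rho}\rho,\qquad t=\frac\gamma{m-1}\in(0,1],\qquad p=r+td .
\]
Since $r-\mu\eta g=\rho(r-\gamma d)$, the term indexed by $r$ in the representation \eqref{eq:dual} of $U_{\rho^2m}(x-\eta g)$ is
\begin{equation}\label{eq:term}
\frac{\|r-\gamma d\|^2-m\|r\|^2}{2\mu m}-h^*(r)=-\frac{m-1}{2\mu m}\|p\|^2+\frac{t\eta}{2\rho}\|d\|^2-h^*(r).
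\end{equation}
Convexity of $h^*$, followed by strong convexity at its minimizer $g$, gives
\[
h^*(r)-h^*(p)\ge t\big(h^*(r)-h^*(g)\big)\ge\frac{t\|d\|^2}{2(L-\mu)}\ge\frac{t\eta}{2\rho}\|d\|^2 .
\]
The last step uses $\eta L\le1$. Hence \eqref{eq:term} is at most $-\frac{m-1}{2\mu m}\|p\|^2-h^*(p)$, which is at most $U_m(x)$ by \eqref{eq:dual}. Taking the supremum over $r$ finishes the proof. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:kkt}}
For $B=0$, take $u_n=1$ for all $n$ and use \eqref{eq:unbiased}. Now let $B>0$, so that $\Delta>0$. Consider all sequences $0<u_0<\dots<u_N=1$. If $V>0$, also require $u_n>\omega P_n^2$ for $n\ge1$. If $V=0$, omit the terms of $J$ that contain $V$. In the variables $u_0,\dots,u_{N-1}$, this domain is bounded and open, and it contains $\mc U$. The function $J$ tends to infinity at its boundary, so it has a minimizer $u$ there.

Put $R_n=B\pi_n/(\sqrt{2\mu}\,(u_n-u_{n-1}))$. Stationarity gives $R_1^2=M_0$ and $R_{n+1}^2=R_n^2+M_n$, which is \eqref{eq:kkt}.

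Consider the polygon through $(0,0),(P_0,u_0),\dots,(P_N,u_N)=(1,1)$. Its successive slopes are
\[
\frac{\sqrt\Delta}{R_1},\quad\frac{B}{\sqrt{2\mu}\,R_1},\quad\dots,\quad\frac B{\sqrt{2\mu}\,R_N}.
\]
They are nonincreasing, because $\Delta\ge B^2/(2\mu)$ and $R_n$ is nondecreasing. The polygon is thus concave, and $u_n\ge P_n$. Hence $u\in\mc U$, and
\[
\Phi(\Delta,B,V)=J(u)=M_0u_0+\sum_{n=1}^N(u_n-u_{n-1})\sum_{j<n}M_j+\sum_{n=1}^NM_n(u_n-\omega P_n^2).
\]
The middle term equals $\sum_{j=0}^NM_j(1-u_j)$, which proves \eqref{eq:value}. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:hard}}
\subsubsection{The function}
Take $u$ and $M_j$ from Lemma~\ref{lem:kkt}, and let $m_j=u_j/P_j^2$. For $j\ge1$, put
\[
\tau_j=\frac{\eta_j\sqrt V}{\kappa(m_j-\omega)},\qquad C_j=\tau_j\,\mathrm{conv}(\mc Z\cup\{0\}),\qquad z_j=\tau_js_j .
\]
Put $C_0=\{0\}$ and $z_0=0$. Define $F(w)=\sum_{j=0}^NH_j(x_j)$, where
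\[
H_j(x)=\frac\mu2\|x\|^2+(L-\mu)\max_{z\in C_j}\Big\{\ip zx-\frac12\|z\|^2\Big\}.
\]
The maximum is a convex function of $x$, and its gradient is the projection $\Pi_j(x)$ onto $C_j$. So $F$ satisfies Assumptions~\ref{a1} and \ref{a2}, with $w_*=0$ and $F_*=0$. Start from $w^{(0)}=(\sqrt{2\Delta/\mu},0,\dots,0)$.

Radiality gives $\ip{\Pi_j(x)}{z_j}\le\|z_j\|^2$. Using this, and choosing $z=z_j$ in the maximum, we obtain for all $x$
\begin{align}
\ip{\nabla H_j(x)}{z_j}&\le\mu\ip{x+(\kappa-1)z_j}{z_j},\label{eq:H1}\\
H_j(x)&\ge\frac\mu2\Big(\|x+(\kappa-1)z_j\|^2-\kappa^2\omega\|z_j\|^2\Big).\label{eq:H2}
\end{align}

\subsubsection{The bias}
Let $Y_0=\sqrt{2\Delta/\mu}\,P_0/u_0$, and let $Y_j=\kappa z_j/P_j$ for $j\ge1$. Then $\frac\mu2\E\|Y_j\|^2=M_j$ for all $j$. Define
\[
b^{(n)}=-\mu\,\frac{u_n-u_{n-1}}{\pi_n}\,(Y_0,\dots,Y_{n-1},0,\dots,0).
\]
By \eqref{eq:kkt}, $\E\|b^{(n)}\|^2=B^2$. The norm is deterministic if all $\|s_j\|$ are.

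\subsubsection{The final gap}
Fix a block $j$, and write $X_n=x_j^{(n)}+(\kappa-1)z_j$ for $n\ge j$. If $j\ge1$, the block stays at zero until round $j$, when it moves to $\kappa(m_j-\omega)z_j$. Thus $X_j=\kappa m_jz_j$, that is,
\[
P_jX_j=u_jY_j .
\]
This identity also holds for $j=0$. For $n>j$, \eqref{eq:hard} and \eqref{eq:H1} give
\[
P_n\ip{X_n}{Y_j}\ge P_{n-1}\ip{X_{n-1}}{Y_j}+\zeta_n(u_n-u_{n-1})\|Y_j\|^2 .
\]
For $j=0$, this holds with equality because $H_0$ is quadratic. The multiplier $\zeta_n$ has mean one and is independent of $Y_j$. Taking expectations and summing therefore gives $\E\ip{X_N}{Y_j}\ge\E\|Y_j\|^2$. By the Cauchy--Schwarz inequality, $\E\|X_N\|^2\ge\E\|Y_j\|^2$.

Now \eqref{eq:H2} shows that block $0$ contributes at least $M_0$ to $\E F(w^{(N)})$, and that block $j\ge1$ contributes at least $M_j(1-\omega P_j^2)$. By \eqref{eq:value}, these numbers sum to $\Phi(\Delta,B,V)$. \hfill$\square$

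\section{Proof of Corollary \ref{cor:floor}}\label{app:floor}
For $V=0$, the upper bound is \eqref{eq:crude}, and the lower bound follows from the Cauchy--Schwarz inequality. Let $V>0$. In this appendix, put $s_n=1-P_n$ and $D(s)=1/\kappa+\omega s$. Then $D(s)\ge\max\{1/\kappa,s\}$ on $[0,1]$. The part of $J(u)$ that contains $V$ equals $\frac{\eta V}2T(u)$, where
\begin{equation}\label{eq:T}
T(u)=\sum_{n=1}^N\pi_n\frac{P_n}{P_nD(s_n)+u_n-P_n}.
\end{equation}
The intervals $[s_n,s_{n-1}]$ partition $[0,1-\rho^N]$ and have lengths $\pi_n\le1/\kappa$. So every nonincreasing $\psi\ge0$ on $[0,1]$ satisfies
\begin{equation}\label{eq:riemann}
\int_0^{1-\rho^N}\psi(s)\,ds\le\sum_n\pi_n\psi(s_n)\le\int_0^1\psi(s)\,ds+\frac{\psi(0)}\kappa .
\end{equation}

\subsection{Upper Bound}
For every $u\in\mc U$, the first term of $J$ is at most $\rho^N\Delta$. We use two choices of $u$.

First take $u_n=P_n$. The terms containing $B$ sum to at most $B^2/(2\mu)$. Applying \eqref{eq:riemann} to $1/\max\{1/\kappa,s\}$ gives $T\le2+\ln\kappa$. This proves the bound when the minimum in \eqref{eq:floor} is $\kappa$.

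Next let $s_*=1/(1+\Gamma)$, $v(s)=s\min\{1,\sqrt{s/s_*}\}$ and $u_n=1-v(s_n)$. Then $u\in\mc U$. By the Cauchy--Schwarz inequality on each interval,
\[
\sum_n\frac{\pi_n^2}{u_n-u_{n-1}}\le\int_0^1\frac{ds}{v'(s)}=1+\frac{s_*}3 .
\]
The terms containing $B$ thus sum to at most $B^2/(2\mu)+\eta V/6$. With $s=s_n$, $D=D(s)$ and $v=v(s)$, the fraction in \eqref{eq:T} is at most
\[
\frac1{D+s-v}=\frac1{D+s}+\frac v{(D+s)(D+s-v)}\le\frac1{\max\{1/\kappa,2s\}}+\frac1{2\max\{D,\sqrt{Ds_*}\}}.
\]
The right side is nonincreasing in $s$ and is at most $3\kappa/2$ at zero. Using \eqref{eq:riemann} and $D\ge s$, we get
\[
T\le\frac{1+\ln(2\kappa)}2+\Big(1+\frac12\ln\frac1{s_*}\Big)+\frac32\le\frac12\ln\big(\kappa(1+\Gamma)\big)+3.35 .
\]
Since $3.35/2+1/6<2$, the bound also holds when the minimum is $1+\Gamma$.

\subsection{Lower Bound}
Fix $u\in\mc U$, and define $x$ by
\[
1+x=\frac{P_0^2}{u_0}+\sum_n\frac{\pi_n^2}{u_n-u_{n-1}}.
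\]
For $n<N$, apply the Cauchy--Schwarz inequality separately to the terms up to $n$ and to those after $n$. This gives
\[
1+x\ge\frac{P_n^2}{u_n}+\frac{(1-P_n)^2}{1-u_n}=1+\frac{(u_n-P_n)^2}{u_n(1-u_n)}.
\]
Hence $x\ge0$, and $u_n-P_n\le\min\{s_n,\sqrt{xs_n}\}$ for every $n$. By \eqref{eq:riemann} and the substitution $t=s+1/\kappa$,
\[
T\ge\int_0^{1/2}\frac{(1-s)\,ds}{1/\kappa+s+\min\{s,\sqrt{xs}\}}
\ge\int_{1/\kappa}^{1/2+1/\kappa}\frac{dt}{t\,(1+\min\{1,\sqrt{x/t}\})}-\frac12 .
\]
The last integrand is at least $\frac1{2t}+\frac1t\big(\frac12-\sqrt{x/t}\big)_+$. The first summand integrates to at least $\frac12\ln(\kappa/2)$.

Let $\bar x=\min\{1,\max\{x,1/\kappa\}\}$. The second summand integrates to at least $\frac12\ln\frac1{2\bar x}-2$. For $\bar x\le1/2$, this follows by integrating over $[\bar x,1/2]$, and otherwise the claimed bound is negative. Thus $T\ge\frac12\ln(\kappa/\bar x)-4$. Since $\Delta\ge B^2/(2\mu)=\Gamma\eta V/2$,
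\[
J(u)\ge\frac{B^2}{2\mu}+\frac{\eta V}4\Big[\ln\kappa+2\Gamma x+\ln\frac1{\bar x}\Big]-2\eta V .
\]
If $x\le1/\kappa$, then $\ln(1/\bar x)=\ln\kappa$. Otherwise $\bar x\le\min\{x,1\}$, and $\Gamma x\ge\ln(1+\Gamma\bar x)\ge\ln((1+\Gamma)\bar x)$. In both cases, $J(u)\ge\Psi-2\eta V$. \hfill$\square$

\section{Proof of Theorem \ref{thm:feel}}\label{app:feel}
The inequality $W\le\Phi(\Delta,B,V)$ is part of Theorem~\ref{thm:main}. For the lower bounds, we prescribe the local gradients round by round. We first show that such a prescription can be produced by fixed losses with independent seeds.

\subsection{Realization by Fixed Losses}\label{app:real}
Let $F$ satisfy Assumptions~\ref{a1} and \ref{a2}, and let $w^{(0)}$ be a deterministic point with gap $\Delta>0$. Suppose that we prescribe
\begin{equation}\label{eq:plan}
g_k^{(n)}=\nabla F(w^{(n-1)})+d_k^{(n)}+\varepsilon_k^{(n)}h_k^{(n)}.
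\end{equation}
Here the $\varepsilon_k^{(n)}$ are uniform signs, independent of each other and of the sensing outcomes. The vectors $h_k^{(n)}$ are deterministic, with $\|h_k^{(n)}\|^2\le\sigma_k^2/\delta_k$. The $d_k^{(n)}$ satisfy $\sum_kd_k^{(n)}=0$ and $\E\|d_k^{(n)}\|^2\le\Lambda_k^2$. They are functions of the earlier averages $\nu_j=|S_j|^{-1}\sum_{k\in S_j}\varepsilon_k^{(j)}h_k^{(j)}$, $j<n$. We claim that $W$ is at least the expected final gap under \eqref{eq:plan}.

Append coordinates $t=(t_0,\dots,t_N)$, where $t_0$ is a scalar and each other $t_j$ has the dimension of $w$. Add $\frac\mu2\|t\|^2$ to $F$, and start from $t=(\lambda,0,\dots,0)$ with $\lambda>0$. Extend $d_k^{(n)}$ by zeros, and extend $h_k^{(n)}$ by placing $\lambda h_k^{(n)}$ in $t_n$. After $n$ rounds, $t_0=\lambda\rho_1\cdots\rho_n$ identifies $n$, and $t_j$ is a known nonzero multiple of $\nu_j$ for $1\le j\le n$. So $t$ takes finitely many values before round $N$ ends, and each value $\theta$ determines the vectors $d_k(\theta)$ and $h_k(\theta)$ of the next round.

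Choose smooth functions $\psi_\theta$ that equal one near $\theta$ and zero near the other values. With $\tilde w=(w,t)$, define
\[
f_k(\tilde w;\varepsilon)=F(w)+\frac\mu2\|t\|^2+\sum_\theta\psi_\theta(t)\ip{d_k(\theta)+\varepsilon h_k(\theta)}{\tilde w}.
\]
The global loss is $F(w)+\frac\mu2\|t\|^2$, and the gradients at all visited points are the prescribed ones. The final gap is at least the original one.

The initial gap has grown by $\mu\lambda^2/2$, and the noise variances by a factor $1+\lambda^2$. To restore the constraints, replace $f_k(\tilde w;\varepsilon)$ by $\gamma^2f_k(\tilde w/\gamma;\varepsilon)$ and multiply the starting point by $\gamma$. This preserves $\mu$ and $L$, and multiplies all gaps and second moments by $\gamma^2$. We may let $\gamma\uparrow1$ as $\lambda\downarrow0$, which proves the claim.

\subsection{Proof of Part 1)}
By linear programming duality, there are scalars $d_k^\circ$ with
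\begin{equation}\label{eq:lp}
|d_k^\circ|\le\Lambda_k,\qquad\sum_kd_k^\circ=0,\qquad\sum_k\alpha_kd_k^\circ=B .
\end{equation}
Let $\varsigma^2=\sigma_k^2/\delta_k$, so that $V_\sigma=\varsigma^2\bar\beta$. Let $e_1,\dots,e_K$ be the standard basis of $\R^K$, and let $a_k^{(n)}$ be the weights $a_k$ of round $n$. Put
\[
s_n=\bar\beta^{-1/2}\sum_ka_k^{(n)}\varepsilon_k^{(n)}e_k,\qquad\zeta_n=\frac1B\sum_ka_k^{(n)}d_k^\circ ,
\]
with $\zeta_n=1$ if $B=0$. Then $\E\|s_n\|^2=\E\zeta_n=1$.

All values of $s_n$ have the same $\ell_1$ norm, and the nonzero entries of each value have equal magnitude. Hence $\ip s{s'}\le\|s\|_\infty\|s'\|_1=\|s\|^2$, so the values form a radial set. Apply Lemma~\ref{lem:hard} with variance $V_\sigma$, and prescribe
\[
h_k^{(n)}=-\varsigma[e_k]_n,\qquad d_k^{(n)}=\frac{d_k^\circ}B\,b^{(n)},
\]
with $d_k^{(n)}=0$ if $B=0$. These vectors meet the conditions of Appendix~\ref{app:real}, and \eqref{eq:feel} becomes \eqref{eq:hard}. Thus $W\ge\Phi(\Delta,B,V_\sigma)$.

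\subsection{Proof of Part 2)}
Here $B=0$, and part 1) covers $V=0$. Let $V>0$ and $\Lambda_k=\Lambda$. The unit vectors $v_k=\sqrt{K/(K-1)}\,(e_k-\mathbf 1/K)$ sum to zero. Use blocks $\R^K\times\R^K$, and prescribe
\[
h_k^{(n)}=-\varsigma[(e_k,0)]_n,\qquad d_k^{(n)}=-\Lambda[(0,v_k)]_n .
\]
Then \eqref{eq:feel} becomes \eqref{eq:hard}, with $b^{(n)}=0$ and
\[
\sqrt Vs_n=\Big(\varsigma\sum_ka_k^{(n)}\varepsilon_k^{(n)}e_k,\ \ \Lambda\sum_ka_k^{(n)}v_k\Big).
\]
The first component is radial, as above. For two weight vectors $a$ and $a'$, the second components have inner product $\frac{K\Lambda^2}{K-1}(\ip a{a'}-1/K)$. Since $\ip a{a'}\le\|a\|^2$, the pairs form a radial set.

The second component has mean zero and second moment $\frac{K\Lambda^2}{K-1}(\bar\beta-1/K)$. By \eqref{eq:VL} and Lemma~\ref{lem:explicit}, this equals $V_\Lambda$. Thus $\E\|s_n\|^2=1$, and Lemma~\ref{lem:hard} gives $W\ge\Phi(\Delta,0,V)$.

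\subsection{Proof of Part 3)}
Zero gradient noise is always admissible. So part 1) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:W1}
W\ge\Phi(\Delta,B,0)\ge B^2/(2\mu).
\end{equation}

Next take blocks $\R^K$, the starting point $(\sqrt{2\Delta/\mu},0,\dots,0)$, and
\[
F(w)=\frac\mu2x_0^2+\sum_{j=1}^N\frac{\ell_j}2\|x_j\|^2,\qquad\ell_j=\frac\mu{1-\omega P_j^2}\in[\mu,L].
\]
Let $(d_k^\star)$ attain \eqref{eq:VL}. Prescribe $d_k^{(n)}=[d_k^\star]_n$ and $h_k^{(n)}=\sigma_k\delta_k^{-1/2}[e_k]_n$. Block $0$ contributes $P_0^2\Delta$ to the final gap. Block $j\ge1$ contributes at least $\frac12\ell_j\eta_j^2V\prod_{l>j}(1-\eta_l\ell_j)^2$. For $l>j$, the inequality $\omega\le\rho_l$ gives
\[
\frac{\rho_l}{1-\eta_l\ell_j}=1+\frac{(1-\rho_l)\,\omega P_j^2}{\rho_l-\omega P_j^2}\le1+\frac{1-\rho_l}{P_j^{-2}-1}.
\]
Also, $2\sum_{l>j}(1-\rho_l)\le\ln P_j^{-2}\le P_j^{-2}-1$. Hence $\prod_{l>j}(1-\eta_l\ell_j)^2\ge P_j^2/e$. Comparison with \eqref{eq:unbiased} yields
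\begin{equation}\label{eq:W2}
W\ge\Phi(\Delta,0,V)/e .
\end{equation}

Finally, for $0<\theta<1$, take $u_n=\theta+(1-\theta)P_n$. Then $u_0\ge\theta$, $u_n-u_{n-1}=(1-\theta)\pi_n$ and $u_n-\omega P_n^2\ge\theta(1-\omega P_n^2)$. By \eqref{eq:W1} and \eqref{eq:W2},
\[
\Phi(\Delta,B,V)\le\frac{\Phi(\Delta,0,V)}\theta+\frac{B^2}{2\mu(1-\theta)}\le\Big(\frac e\theta+\frac1{1-\theta}\Big)W .
\]
The minimum of the last factor over $\theta$ is $(1+\sqrt e)^2$. \hfill$\square$

\section{Proof of Proposition \ref{prop:local}}\label{app:local}
\subsection{Upper Bound}
The function $F_\alpha=\sum_k\alpha_kF_k$ is $L$-smooth and $\mu$-strongly convex. By the proof of Lemma~\ref{lem:reduce}, the difference $F-F_\alpha$ is $B$-Lipschitz, and \eqref{eq:feel} is unbiased SGD on $F_\alpha$ with variance at most $V$. Let $w_\alpha$ minimize $F_\alpha$, and write $E(w)=F_\alpha(w)-F_\alpha(w_\alpha)$. Young's inequality gives
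\begin{equation}\label{eq:transfer}
F(w)-F_*\le E(w)-E(w_*)+\frac\mu2\|w-w_*\|^2+\frac{B^2}{2\mu}.
\end{equation}
Strong convexity and $\eta\|\nabla F_\alpha(w)\|^2\le2E(w)$ give
\[
\|w-\eta\nabla F_\alpha(w)-w_*\|^2\le\rho\|w-w_*\|^2+2\eta E(w_*).
\]
Adding the noise and iterating, we obtain
\[
\frac\mu2\E\|w^{(N)}-w_*\|^2\le\rho^N\Delta+E(w_*)+\frac{\eta V}2 .
\]
Moreover,
\[
E(w)\le F(w)-F_*+B\|w-w_\alpha\|\le F(w)-F_*+\frac{B^2}\mu+\frac{E(w)}2 .
\]
So the expected initial gap of $F_\alpha$ is at most $2\Delta+2B^2/\mu$. Theorem~\ref{thm:main} and Corollary~\ref{cor:floor}, applied to $F_\alpha$ with zero bias, now give
\[
\E\big[E(w^{(N)})\big]\le\rho^N\Big(2\Delta+\frac{2B^2}\mu\Big)+\frac{\eta V}4\ln\kappa+2\eta V .
\]
Substituting both estimates into \eqref{eq:transfer} proves the upper bound.

\subsection{Lower Bound}
Use the function and the gradient noise from the proof of part 1) of Theorem~\ref{thm:feel}, applying Lemma~\ref{lem:hard} with parameters $(0,0,V_\sigma)$. Blocks $1,\dots,N$ then contribute at least $\Phi(0,0,V_\sigma)$. By Corollary~\ref{cor:floor}, this is at least $\frac{\eta V_\sigma}4\ln\kappa-2\eta V_\sigma$.

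Start block $0$ at $-\sqrt{2\Delta/\mu}$, and set $F_k=F+d_k^\circ x_0$, with $d_k^\circ$ from \eqref{eq:lp}. The other blocks are unaffected, and
\[
\E x_0^{(N)}=-\rho^N\sqrt{2\Delta/\mu}-(1-\rho^N)B/\mu\le-B/\mu .
\]
By Jensen's inequality, block $0$ contributes at least $B^2/(2\mu)$. In the realization of Appendix~\ref{app:real}, use the functions $\psi_\theta$ only for the noise. Each local loss then differs from the global loss by a linear function of slope at most $\Lambda_k$, so the instance belongs to the stated subclass. \hfill$\square$

\end{document}
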